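# Exploding Gradient in Plain Networks: A Proof by Conservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu showed that, under standard signal-propagation assumptions, the backward variance scaling of a plain network exceeds its forward scaling by a factor exponential in the number of nonlinear layers. His proof computes both scalings for every type of layer. We give a shorter proof that follows one number through the network: the trace of the signal covariance times the gradient covariance. Linear layers and large-batch normalization conserve this number, so their scalings never have to be computed. The proof is self-contained, needs weaker assumptions, and gives an exact product formula. We also prove Hu's weight-tying formulas in a few lines, exactly at every width.

## 1. Introduction

Careful initialization and batch normalization (BatchNorm; Ioffe and Szegedy, 2015) keep the forward signals of a deep network at a stable scale. In a network without skip connections, the gradients can still grow exponentially on their way to the input (Philipp et al., 2017; Yang et al., 2019).

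In *Revisiting Exploding Gradient: A Ghost That Never Leaves*, Hu attributes this growth to the activations. We cite his statements with the prefix H. Let $R_f$ and $R_b$ be the factors by which an operator scales the forward and backward variance. His main theorem, Corollary H3.15, says that a plain network $F$ with $L$ nonlinear activation layers satisfies

$$R_b(F)/R_f(F)=\Omega(c^L),\qquad c=\min_g R_b(g)/R_f(g)>1 .$$

His proof treats linear layers, BatchNorm, Gaussian activation inputs and symmetric ReLU inputs separately. It also needs an induction to show that gradients have mean zero, and it quotes an inequality that Chernoff (1981) proved with Hermite polynomials.

Most of this work can be avoided. An affine layer acts on the signal by a matrix and on the gradient by the transpose, and inside a suitable trace the two actions cancel. Only the activations remain. For them we use the Cauchy–Schwarz argument of Chen (1982), written out in full. That argument is not ours, and we do not shorten it. The simplification is that it is now the only step that takes any work.

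We make three contributions: 1) a proof of the main theorem from one conservation law and one scalar inequality; 2) a short bound on the finite-batch correction that the theorem neglects; 3) a short proof of the weight-tying formulas, whose derivation is the longest in Hu's paper. All proofs are in Appendix A.

## 2. An Exact Example of Exploding Gradient

The parameters of the network are fixed, and the randomness comes from the input and the output gradient. For a signal $\boldsymbol x\in\mathbb R^d$, write $\delta\boldsymbol x=\partial\ell/\partial\boldsymbol x$ and $\mathrm{Var}[\boldsymbol x]=\frac1d\operatorname{tr}\mathrm{Cov}[\boldsymbol x]$. Every signal and gradient is taken to have finite nonzero $\mathrm{Var}$, so that the scaling ratios exist.

Consider a network of width one that alternates the activation $|x|$ with large-batch BatchNorm. If the input is uniform on $[-\sqrt3,\sqrt3]$, each block is the tent map

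$$x^{(k+1)}=2|x^{(k)}|-\sqrt3 ,$$

which preserves this law. Let $\delta x^{(L)}$ be a standard Gaussian independent of the input. Each backward block doubles the gradient and multiplies it by a sign determined by the input. Every gradient is therefore a centered Gaussian independent of the input, and

$$\mathrm{Var}[x^{(L)}]=\mathrm{Var}[x^{(0)}],\qquad \mathrm{Var}[\delta x^{(0)}]=4^L\,\mathrm{Var}[\delta x^{(L)}].$$

Now follow the product $\mathrm{Var}[x]\,\mathrm{Var}[\delta x]$ from the output to the input. BatchNorm leaves it unchanged, and each activation multiplies it by 4. The next section extends this observation to any width.

## 3. A Short Theory of Exploding Gradients

**Proof strategy.** We attach a number $Q$ to every signal and show that only activations change it. We then read off the scaling ratios from $Q$ at the two ends of the network.

**Definition 3.1.** For an operator $\boldsymbol y=F(\boldsymbol x)$, Hu's ratios are $R_f(F)=\mathrm{Var}[\boldsymbol y]/\mathrm{Var}[\boldsymbol x]$ and $R_b(F)=\mathrm{Var}[\delta\boldsymbol x]/\mathrm{Var}[\delta\boldsymbol y]$. The *gain* of $F$ is

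$$\Gamma(F)=\frac{R_b(F)}{R_f(F)}=\frac{\mathrm{Var}[\boldsymbol x]\,\mathrm{Var}[\delta\boldsymbol x]}{\mathrm{Var}[\boldsymbol y]\,\mathrm{Var}[\delta\boldsymbol y]} .$$

**Definition 3.2.** The *sensitivity* of a signal $\boldsymbol x$ is

$$Q(\boldsymbol x)=\operatorname{tr}\big(\mathrm{Cov}[\boldsymbol x]\,\mathrm{Cov}[\delta\boldsymbol x]\big).$$

The signal is *isotropic* if at least one of these two covariance matrices is a multiple of the identity.

An isotropic signal in $\mathbb R^d$ has $Q(\boldsymbol x)=d\,\mathrm{Var}[\boldsymbol x]\,\mathrm{Var}[\delta\boldsymbol x]$. So any operator $F:\mathbb R^d\to\mathbb R^D$ with isotropic input and output satisfies

$$Q(\boldsymbol x)=\frac dD\,\Gamma(F)\,Q(\boldsymbol y).\tag{1}$$

### 3.1. Sensitivity across common operators

**Assumption 3.3.** At a BatchNorm layer, each output $y_i$ is uncorrelated with $\delta y_i$. At an activation $y_i=g(x_i)$, the variables $g'(x_i)$ and $\delta y_i$ are independent.

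**Affine operators.** Call a layer *affine* if $\boldsymbol y=A\boldsymbol x+\boldsymbol b$ and $\delta\boldsymbol x=A^\top\delta\boldsymbol y+\boldsymbol b'$ for constant $A,\boldsymbol b,\boldsymbol b'$. Fully-connected and convolution layers are affine.

Corollary H3.15 takes BatchNorm in the large-batch regime, where batch averages become expectations. With $s_i^2=\mathrm{Var}[x_i]$, its forward and backward rules are then

$$y_i=\frac{x_i-\mathbb Ex_i}{s_i},\qquad \delta x_i=\frac{\delta y_i-\mathbb E[\delta y_i]-y_i\,\mathbb E[y_i\,\delta y_i]}{s_i}.$$

The last term vanishes by Assumption 3.3, so this layer is affine too. So are its learned scale and shift. Section 3.2 treats finite batches.

**Proposition 3.4.** *Every affine layer satisfies $Q(\boldsymbol x)=Q(\boldsymbol y)$, whatever the distributions of $\boldsymbol x$ and $\delta\boldsymbol y$.*

**Nonlinear operators.** We cover both of Hu's input models at once.

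**Assumption 3.5.** Each activation layer applies a non-affine, locally absolutely continuous function $g$ to every coordinate. Its input coordinates share the law of a variable $X$, and one of the following holds:

- (a) $X$ is Gaussian;
- (b) $X$ has a density symmetric about $0$, and $g$ is linear on each of $(-\infty,0]$ and $[0,\infty)$.

Case (b) includes ReLU, leaky ReLU and the absolute value.

**Proposition 3.6.** *Under Assumptions 3.3 and 3.5,*

$$\Gamma(g)\ \ge\ r:=\frac{\mathrm{Var}[X]\;\mathbb E[g'(X)^2]}{\mathrm{Var}[g(X)]}\ >\ 1 ,$$

*and $\Gamma(g)=r$ if $\mathbb E\,\delta\boldsymbol y=0$. For ReLU with symmetric $X$ of unit variance, $\mathrm{Var}[g(X)]=\frac12-\frac14(\mathbb E|X|)^2$. In particular, ReLU with standard Gaussian input has $r=\pi/(\pi-1)$.*

*Remark 3.7.* Proposition H3.14 has $\mathbb E|X|$ where $(\mathbb E|X|)^2$ is needed, and as printed it fails for a standard Gaussian. The correction does not affect the main theorem.

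**The whole network.**

**Assumption 3.8.** The input and output of the network, and of each activation layer, are isotropic.

**Corollary 3.9 (main theorem).** *Let $F:\mathbb R^{d_{\rm in}}\to\mathbb R^{d_{\rm out}}$ be a composition, in any order, of linear layers, large-batch BatchNorm layers and $L\ge1$ activation layers $g_1,\dots,g_L$. Under Assumptions 3.3, 3.5 and 3.8, the constant $c=\min_kR_b(g_k)/R_f(g_k)$ exceeds $1$, and*

$$\frac{R_b(F)}{R_f(F)}=\frac{d_{\rm out}}{d_{\rm in}}\prod_{k=1}^L\frac{R_b(g_k)}{R_f(g_k)}\ \ge\ \frac{d_{\rm out}}{d_{\rm in}}\;c^L .$$

*Remark 3.10.* This contains Corollary H3.15 with the same $c$, because Hu takes width ratios to be bounded (Remark H3.16). Our hypotheses follow from his:

- Assumption 3.3 is part of what he draws from H3.6, in his BatchNorm proof and in the display after H3.10.
- H3.3 makes the input coordinates of each operator i.i.d. for the forward pass, and its output-gradient coordinates i.i.d. for the backward pass. This gives Assumption 3.8 and the common law in Assumption 3.5.
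- The rest of Assumption 3.5 follows from H3.10 together with H3.11 or, for ReLU, H3.13.

*Remark 3.11.* The network of Section 2 satisfies all three assumptions at every depth and attains the bound with $c=4$. In general $c$ is a minimum over layers, as it is for Hu. It stays away from 1 as $L$ grows whenever the pairs ($g$, law of $X$) come from a fixed finite list.

### 3.2. How large must the batch be

Hu's Proposition H3.8 contains a correction of order $1/B$ for batch size $B$, which is dropped in the main theorem. It is easy to keep. In this subsection a signal is that of a uniformly chosen member of a random batch, and $B\ge3$.

**Assumption 3.12.** Each BatchNorm layer has isotropic input and output, and its neurons are identically distributed. For each neuron, the $B$ inputs are almost surely not all equal. The $B$ output gradients are independent of these inputs, exchangeable, and not positively correlated (for example, i.i.d.).

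**Proposition 3.13.** *Under Assumption 3.12, each BatchNorm layer has gain at least $1-2/B$. If the network of Corollary 3.9 uses $N$ such layers, then*

$$\frac{R_b(F)}{R_f(F)}\ \ge\ \frac{d_{\rm out}}{d_{\rm in}}\;c^L\Big(1-\frac2B\Big)^N .$$

A batch size $B\ge4N$ thus costs at most a factor of 2.

## 4. Weight tying without index sums

Hu reduces the explosion rate by tying the weights on the two sides of a ReLU. Let $\boldsymbol W,\boldsymbol M\in\mathbb R^{D\times d}$ have independent $\mathcal N(0,2/D)$ entries. (His text says $1/D$, but his proof and stated values use $2/D$.) The untied and tied modules are

$$h(\boldsymbol x)=\boldsymbol M^\top\mathrm{ReLU}(\boldsymbol W\boldsymbol x),\qquad t(\boldsymbol x)=\boldsymbol W^\top\mathrm{ReLU}(\boldsymbol W\boldsymbol x).$$

Proposition H4.1 approximates the averages of their ratios over the weights. Viewing each module as a sum of $D$ independent neurons gives these averages exactly.

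**Proposition 4.1.** *Let the input and the output gradient be independent standard Gaussian vectors, and put $\kappa=1-1/\pi$. Averaging over the weights,*

$$\mathbb ER_f(h)=\kappa\,\frac{2d}D,\qquad \mathbb ER_b(h)=\frac{2d}D,$$

$$\mathbb ER_f(t)=1-\frac1D+\kappa\,\frac{2(d+2)}D,\qquad \mathbb ER_b(t)=1-\frac1D+\frac{2(d+2)}D .$$

Dropping the $O(1/D)$ terms at fixed $D/d$ recovers Hu's four values. The leading 1 appears because the average tied module is the identity map.

## 5. Related Work and Discussion

**Theories of exploding gradients.** Yang et al. (2019) obtain the explosion rate of infinitely wide BatchNorm networks from mean field theory and Gegenbauer expansions. Luther and Seung (2019) derive the ReLU rate informally. Lu et al. (2020) use the Gaussian Poincaré inequality to design activations, and treat its equality case with Hermite polynomials.

**Relatives of the sensitivity.** Two earlier quantities are close to $Q$. When the output gradient is an independent standard Gaussian, $Q(\boldsymbol x)/Q(\boldsymbol y)$ is the square of the nonlinearity coefficient of Philipp and Carbonell (2018). They check that it equals 1 for affine maps and observe that it compounds with depth. Philipp (2021) proves invariance properties, shows that it exceeds 1 for nonlinear networks with Gaussian input, and studies its decomposition over layers.

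Paik and Choi (2023) follow the diagonal sum $\sum_i\mathrm{Var}[x_i]\,\mathrm{Var}[\delta x_i]$. They bound its growth for ReLU with independent Gaussian inputs, on average over the weights. Including the off-diagonal terms makes the sum exactly conserved by each fixed linear layer. We claim no novelty for that trace identity, only for the proof built on it.

**The scalar inequality and tied weights.** For one Gaussian neuron with a centered gradient, the main theorem is Chernoff's (1981) inequality with its equality case. Every complete proof must therefore contain that inequality. The shortest argument we know is Chen's (1982), also presented by Cacoullos (1982). That a wide tied ReLU module is close to the identity was shown by Nguyen et al. (2019, Lemma 7.1), using the symmetry that we use for Proposition 4.1.

**What has been simplified.** The simplest earlier proof we know of the full theorem is Hu's, with Chen's argument in place of Chernoff's. The table compares it with ours.

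| Step | Hu's proof with Chen's argument | This proof |
|---|---|---|
| Linear layers | Both ratios computed from i.i.d. coordinates | One trace identity, valid for all distributions |
| BatchNorm | Expansion of the gradient variance, then moments of a remainder | The same identity (a projection, if $B$ is finite) |
| Centered gradients | Induction through the network | Not needed |
| Activations | Separate Gaussian and symmetric arguments | One chain of inequalities |

**Limitations.** Like Hu's theorem, ours is conditional on independence and distributional assumptions. For a randomly initialized ReLU network of finite width these are idealizations, and we do not prove that they hold there.

## 6. Conclusion

Affine layers conserve $\operatorname{tr}(\mathrm{Cov}[\boldsymbol x]\,\mathrm{Cov}[\delta\boldsymbol x])$. Under Hu's assumptions, each nonlinear activation multiplies it by a factor greater than 1 in the backward direction. These two facts give the exponential growth of gradients in plain networks.

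## References

T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability*, 10(3):799–809, 1982.

L. H. Y. Chen. An inequality for the multivariate normal distribution. *Journal of Multivariate Analysis*, 12:306–315, 1982.

H. Chernoff. A note on an inequality involving the normal distribution. *Annals of Probability*, 9(3):533–535, 1981.

K. Hu. Revisiting exploding gradient: A ghost that never leaves. Manuscript.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. In *International Conference on Machine Learning*, 2015.

Y. Lu, S. Gould, and T. Ajanthan. Bidirectionally self-normalizing neural networks. arXiv:2006.12169, 2020.

K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

T. V. Nguyen, R. K. W. Wong, and C. Hegde. Benefits of jointly training autoencoders: An improved neural tangent kernel analysis. arXiv:1911.11983, 2019.

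I. Paik and J. Choi. The disharmony between BN and ReLU causes gradient explosion, but is offset by the correlation between activations. arXiv:2304.11692, 2023.

G. Philipp. The nonlinearity coefficient: A practical guide to neural architecture design. arXiv:2105.12210, 2021.

G. Philipp and J. G. Carbonell. The nonlinearity coefficient: Predicting generalization in deep neural networks. arXiv:1806.00179, 2018.

G. Philipp, D. Song, and J. G. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. arXiv:1902.08129, 2019.

## A. Proofs

### A.1. The main theorem

**Proof of Proposition 3.4.** Constant shifts do not change covariances, and the trace is cyclic. Hence

$$Q(\boldsymbol y)=\operatorname{tr}\big(A\,\mathrm{Cov}[\boldsymbol x]A^\top\,\mathrm{Cov}[\delta\boldsymbol y]\big)=\operatorname{tr}\big(\mathrm{Cov}[\boldsymbol x]\,A^\top\mathrm{Cov}[\delta\boldsymbol y]A\big)=Q(\boldsymbol x).\qquad\square$$

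**Proof of Proposition 3.6.** The two factors of $\delta x_i=g'(x_i)\,\delta y_i$ are independent. Since $\mathrm{Var}[\delta\boldsymbol x]<\infty$ and $\mathrm{Var}[\delta\boldsymbol y]>0$, it follows that $\mathbb E[g'(X)^2]$ is finite and

$$\mathrm{Var}[\delta x_i]=\mathbb E[g'(X)^2]\,\mathrm{Var}[\delta y_i]+\mathrm{Var}[g'(X)]\,(\mathbb E\,\delta y_i)^2 .$$

Averaging over $i$ gives $R_b(g)\ge\mathbb E[g'(X)^2]$. So $\Gamma(g)\ge r$, with equality for centered gradients.

To show $r>1$, let $\mu$ and $s$ be the mean and standard deviation of $X$. Replace $X$ by $(X-\mu)/s$ and $g$ by $u\mapsto g(\mu+su)-g(\mu)$. This preserves $r$ and cases (a) and (b), so we may assume $\mathbb EX=0$, $\mathbb EX^2=1$ and $g(0)=0$.

Put $G(x)=\int_0^xg'(u)^2\,du$. By Cauchy–Schwarz, $g(x)^2=\big(\int_0^xg'\big)^2\le xG(x)$ for all real $x$. Therefore

$$\mathrm{Var}[g(X)]+\big(\mathbb Eg(X)\big)^2=\mathbb E[g(X)^2]\ \le\ \mathbb E[XG(X)]=\mathbb E[g'(X)^2].\tag{2}$$

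We check the last equality in each case.

- In case (a), the standard normal density $\varphi$ satisfies $\int_u^\infty x\varphi(x)\,dx=\varphi(u)$. Tonelli's theorem gives $\int_0^\infty xG(x)\varphi(x)\,dx=\int_0^\infty g'(u)^2\varphi(u)\,du$. The negative half-line follows by reflection.
- In case (b), $XG(X)=X^2g'(X)^2$. Here $g'(X)$ depends only on the sign of $X$, which is independent of $X^2$.

It remains to find a strict gap in (2). Suppose $g$ is linear on both half-lines, with slope $a$ on the right and $b\ne a$ on the left. Then $\mathbb Eg(X)=\frac12(a-b)\,\mathbb E|X|\ne0$. Otherwise we are in case (a), and $g'$ is not almost everywhere constant on one of the half-lines. Cauchy–Schwarz is then strict for all $x$ far enough along that half-line, which is an event of positive probability. Either way $\mathrm{Var}[g(X)]<\mathbb E[g'(X)^2]$, so $r>1$.

For ReLU, (2) is an equality, with $\mathbb E[g'(X)^2]=\frac12$ and $\mathbb Eg(X)=\frac12\mathbb E|X|$. A standard Gaussian has $(\mathbb E|X|)^2=2/\pi$. $\square$

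**Proof of Corollary 3.9.** Go from the output to the input. By Proposition 3.4, linear and BatchNorm layers leave $Q$ unchanged. By (1) with $d=D$, the layer $g_k$ multiplies $Q$ by $\Gamma(g_k)$. By (1) for the whole network, the total factor is $(d_{\rm in}/d_{\rm out})\,\Gamma(F)$. Since $Q>0$ at the output,

$$\frac{d_{\rm in}}{d_{\rm out}}\,\Gamma(F)=\prod_{k=1}^L\Gamma(g_k).$$

Each factor on the right exceeds 1 by Proposition 3.6. $\square$

### A.2. Finite batches and tied weights

**Proof of Proposition 3.13.** Fix a neuron. Let $s^2$ be the variance of its input batch, and let $\boldsymbol z,\boldsymbol v\in\mathbb R^B$ be its outputs and output gradients. BatchNorm centers the batch and then rescales it to length $\sqrt B$. Its Jacobian is thus $P/s$, where

$$P=I-\tfrac1B\big(\mathbf 1\mathbf 1^\top+\boldsymbol z\boldsymbol z^\top\big)$$

is an orthogonal projection of rank $B-2$ with $P\mathbf 1=0$.

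By assumption, $\boldsymbol v$ is independent of $(P,s)$ and its mean is a multiple of $\mathbf 1$. Its covariance is $aI-b\mathbf 1\mathbf 1^\top$ with $b\ge0$, so $a\ge\mathrm{Var}[\delta y]$. The entries of the input gradient $P\boldsymbol v/s$ sum to zero, and hence

$$\mathrm{Var}[\delta x]=\tfrac1B\,\mathbb E\big[\|P\boldsymbol v\|^2/s^2\big]=\big(1-\tfrac2B\big)\,a\,\mathbb E[s^{-2}].$$

Also $\mathrm{Var}[y]=1$, and $\mathrm{Var}[x]\ge\mathbb E[s^2]$ by the law of total variance. By Jensen's inequality, the gain is at least $(1-\frac2B)\,\mathbb E[s^2]\,\mathbb E[s^{-2}]\ge1-\frac2B$. In the proof of Corollary 3.9, each BatchNorm layer now multiplies $Q$ by its gain, again by (1). $\square$

**Proof of Proposition 4.1.** For a Lipschitz map $f:\mathbb R^d\to\mathbb R^d$ with Jacobian $J_f$,

$$R_f(f)=\tfrac1d\,\mathbb E_{\boldsymbol x}\|f(\boldsymbol x)-\mathbb E_{\boldsymbol x}f\|^2,\qquad R_b(f)=\tfrac1d\,\mathbb E_{\boldsymbol x}\|J_f(\boldsymbol x)\|_F^2 .$$

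Each is the squared $L^2$ norm of an expression linear in $f$. Both modules are sums of $D$ i.i.d. copies of the random map $f(\boldsymbol x)=\boldsymbol m\,\mathrm{ReLU}(\boldsymbol w^\top\boldsymbol x)$. For $h$ the rows $\boldsymbol m$ and $\boldsymbol w$ are independent, and for $t$ they are equal. Let $\bar f$ be the average of $f$ over the weights. Expanding the square gives, for either ratio $R$,

$$\mathbb E\,R(\text{module})=D\,\mathbb E\,R(f)+D(D-1)\,R(\bar f).\tag{3}$$

For the first term, $R_b(f)=\|\boldsymbol m\|^2\|\boldsymbol w\|^2/(2d)$, and $R_f(f)=\kappa R_b(f)$ by the ReLU variance in Proposition 3.6. The mean of $\|\boldsymbol m\|^2\|\boldsymbol w\|^2$ is $4d^2/D^2$ for $h$ and $4d(d+2)/D^2$ for $t$.

For the second term, $\bar f=0$ for $h$. For $t$, the symmetry $\boldsymbol w\mapsto-\boldsymbol w$ gives $\bar f(\boldsymbol x)=\frac12\mathbb E[\boldsymbol w\boldsymbol w^\top]\boldsymbol x=\boldsymbol x/D$, so $R(\bar f)=1/D^2$ for both ratios. Substituting into (3) gives the four formulas. $\square$
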